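# A short proof of corrected bounds for successive projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The successive projection algorithm (SPA) estimates the $K$ vertices of a simplex from noisy points. Jin, Ke, Moryoussef, Tang and Wang (2024) stated a non-asymptotic error bound for SPA and deduced rates for a variant, pp-SPA. As Barbarino and Gillis observed, the bound is false as printed. We identify three corrections, show that each is forced, and prove the corrected bound with the original constant and noise measure. The proof is a single one-page induction that needs no auxiliary lemma. It covers SPA and its translated version together, and it tolerates more noise than the theorem of Gillis and Vavasis. We also derive both pp-SPA theorems, in corrected form, from one counting argument.

## 1 Introduction

Let $\mathcal S\subset\mathbb R^d$ be a simplex with vertices $v_1,\dots,v_K$, where $K\ge2$, and write $V=[v_1,\dots,v_K]$. The data are
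$$X_i=r_i+\epsilon_i,\qquad r_i=V\pi_i,\qquad 1\le i\le n. \tag{1}$$
Each $\pi_i$ is a fixed weight vector, with non-negative entries summing to one. Vertex hunting asks for estimates $\hat v_1,\dots,\hat v_K$ that make
$$\mathrm{err}=\min_{\text{permutations }\phi}\ \max_k\|\hat v_k-v_{\phi(k)}\|$$
small. We write $s_k(\cdot)$ for the $k$th largest singular value, $\bar v$ for the average of the vertices, $\tilde V=[v_1-\bar v,\dots,v_K-\bar v]$, and $\gamma=\max_k\|v_k\|$.

The central result of Jin et al. (2024) is their Theorem 1, a deterministic bound on the error of SPA in terms of $\gamma/s_{K-1}(V)$. Their Theorems 2 and 3 apply it to pp-SPA under Gaussian noise.

**Our contributions.** Theorem 1 of Jin et al. is false as printed, so we prove a corrected statement. It differs from theirs in three ways, each forced by an example in Section 3.

1. The quantity $s_{K-1}(V)$ becomes $s_{K-1}(\tilde V)$. The two agree for a centered simplex. Without this change no estimator obeys the bound.
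2. The first projection of SPA becomes a translation. For unmodified SPA we prove the same bound with $s_K(V)$.
3. The noise must be at most of order $K^{-1/2}$ times the singular value. For $K\le250$ this follows from the other hypothesis.

Nothing else in the theorem is weakened. The pp-SPA rates are recovered with the first two corrections and a proviso on one numerical constant (Remark 4).

The proof is short for two reasons. First, we test the vertices against the direction that the algorithm has just selected. The greedy rule then becomes one *linear* inequality in the barycentric weights, so there is no need to maximize a norm over parts of the simplex. Second, we replace the columns of $V$ by the selected points, one at a time, and track the least singular value of this one matrix. So there is no need to study the singular values of projected simplices.

**Related literature.** SPA is due to Araújo et al. (2001). Gillis and Vavasis (2014) proved an error bound with factor $1+80\gamma^2/s_K^2(V)$, for noise up to order $s_K^3(V)/(\sqrt K\gamma^2)$. They analyze one iteration by examining five types of extreme points of a truncated simplex, and then run a separate recursion. The translated algorithm is due to Arora et al. (2013), who control the perturbed simplex through a determinant estimate. Jin et al. (2024) use simplicial neighborhoods and seven lemmas, and Shi, Imai and Zhang (2026) follow that strategy for functional data. Barbarino and Gillis (2025) gave a counterexample to Theorem 1 of Jin et al. They also showed that the factor $\gamma^2/s_K^2(V)$ is tight for SPA when $K\ge3$, and obtained sharper bounds for SPA with $K=2$ and for the translated algorithm with $K=3$.

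We borrow several ideas. Induction over the iterations, with the vertices already found treated as short vectors, comes from Gillis and Vavasis. Showing that the perturbed simplex stays non-degenerate comes from Arora et al. The last step of our induction uses the classical row–column bound for entrywise matrix products (Horn and Johnson, 1991, Chapter 5), which we reprove in one line. The noise measure, pp-SPA, the argument for Lemma 1, and the use of a union bound for the denoise step come from Jin et al.

## 2 The vertex hunting algorithms

SPA and translated SPA (T-SPA) differ only in the use of a span or an affine hull.

> **Algorithm 1 (SPA and T-SPA).** Set $A_1=\{0\}$. For $j=1,\dots,K$:
> - Let $f_j(x)=x-\mathrm{proj}_{A_j}(x)$. Let $\hat v_j$ be a data point maximizing $\|f_j(X_i)\|$, with ties broken arbitrarily.
> - Let $A_{j+1}$ be the linear span (SPA) or the affine hull (T-SPA) of $\hat v_1,\dots,\hat v_j$.

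Each residual map $f_j$ is affine and 1-Lipschitz, and vanishes at $\hat v_1,\dots,\hat v_{j-1}$.

> **Algorithm 2 (pp-SPA, ending with T-SPA).** The tuning parameters are $(N,\Delta)$.
> - *Projection.* Let $H$ project onto the top $K-1$ eigenvectors of the sample covariance matrix. Put $\tilde X_i=\bar X+H(X_i-\bar X)$.
> - *Denoise.* Keep $i$ if at least $N$ of the points $\tilde X_1,\dots,\tilde X_n$ lie within $\Delta$ of $\tilde X_i$. The pseudo-point $X_i^*$ is the average of those points.
> - *Vertex hunting.* Run T-SPA on the pseudo-points.

**Remark 1.** Jin et al. end with $K$ iterations of SPA in coordinates in $\mathbb R^{K-1}$. In the last of these every residual is zero, so the last output is arbitrary. Using T-SPA is our only change to their algorithm.

## 3 A corrected bound for SPA

This section makes no assumption on the distribution of the noise. Define
$$\beta=\max\Bigl\{\max_i\mathrm{Dist}(X_i,\mathcal S),\ \max_k\min_i\|X_i-v_k\|\Bigr\}. \tag{2}$$
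The quantity $\beta_{\rm new}$ of Jin et al. restricts the minimum to those $i$ with $r_i=v_k$, so $\beta\le\beta_{\rm new}$. With $\kappa=\gamma/s_{K-1}(V)$, their Theorem 1 asserts that for SPA
$$\max\{1,\kappa\}\,\beta_{\rm new}\le c^*\frac{s^2_{K-1}(V)}{\gamma}\quad\Longrightarrow\quad \mathrm{err}\le\bigl(1+30\kappa\max\{1,\kappa\}\bigr)\beta_{\rm new}. \tag{3}$$
Their appendix takes $c^*=1/450$.

**Theorem 1.** *Let $s=s_{K-1}(\tilde V)$ for T-SPA and $s=s_K(V)$ for SPA, and let $D$ be the diameter of $\mathcal S$. Suppose $s>0$ and $20\sqrt K\beta\le s$.*

*(a) If $450\gamma\beta\le s^2$, then*
$$\mathrm{err}\le\Bigl(1+\frac{15\gamma D}{s^2}\Bigr)\beta\le\Bigl(1+\frac{30\gamma^2}{s^2}\Bigr)\beta.$$

*(b) Without that further condition, $\mathrm{err}\le(1+900\gamma^2/s^2)\beta$.*

The proof is in Appendix B.

**Remark 2.** The factor $\max\{1,\kappa\}$ in the hypothesis of (3) is not needed. The form with $D$ also gives the refinement in Theorem B.1 of Jin et al., where one factor $\gamma$ is replaced by the radius of the smallest ball containing $\mathcal S$. Since $s\le\sqrt2\gamma$, the condition in (a) implies $20\sqrt K\beta\le s$ when $K\le250$. In (b), the admissible noise exceeds that of Gillis and Vavasis by a factor of order $\gamma^2/s^2$.

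The next three examples show that each correction is needed, whatever the value of $c^*$. In all of them $\kappa\le1$, so (3) would give $\mathrm{err}\le31\beta_{\rm new}$.

**Example 1 (no estimator satisfies (3)).** Take the four data points $(\pm1,1)$ and $(\pm\frac12,1)$. Consider the two triangles with vertices $(-1,1)$, $(1,1)$ and $v_3^\pm=(\pm\frac12,1+\varepsilon)$, for small $\varepsilon>0$. Both have $\beta_{\rm new}\le\varepsilon$ and $s_2(V)\ge\sqrt2=\gamma$. But $v_3^+$ is at distance at least $1/2$ from every vertex of the other triangle. So any output has $\mathrm{err}\ge1/4$ for one of the two.

**Example 2 (the translation is needed).** This is a centered variant of the example of Barbarino and Gillis. Let $v_1=(1,0)$ and $v_2=(-1,0)$, with data $v_1$, $v_2$ and $(0,\varepsilon)$. Then $s_1(V)=s_1(\tilde V)=\sqrt2$ and $\beta_{\rm new}=\varepsilon$. SPA selects $(0,\varepsilon)$ second, so $\mathrm{err}\ge1$.

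**Example 3 (the factor $\sqrt K$ is needed).** Let $K$ be large and even, and let $v_k=e_k\in\mathbb R^{K+1}$. Then $s=\gamma=1$ for both algorithms. Put $q=K^{-1/2}(1,-1,\dots,1,-1,0)'$ and
$$X_k=e_k-q(k)\,q\quad(k\le K),\qquad X_{K+1}=\bar v+K^{-1/2}e_{K+1}.$$
Here $\beta_{\rm new}=K^{-1/2}$. Since $\sum_{k\le K}q(k)X_k=0$ and $\sum_kq(k)=0$, each of $X_1,\dots,X_K$ lies in the affine hull of the other $K-1$. The residual of $X_{K+1}$ stays positive until it is selected. So both algorithms select it, and it is at distance $1$ from every vertex.

## 4 The bound for pp-SPA

Now let the $\epsilon_i$ be independent $N(0,\sigma^2I_d)$ vectors, and let $n\to\infty$. Put $p=K-1$ and $s=s_{K-1}(\tilde V)$.

### 4.1 Two standard results

These are the only outside results that we use, and Theorem 1 needs neither.

**(F1)** (Vershynin, 2012, Corollary 5.35.) Let $a\ge b$ and $x\ge0$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+x$ of $\sqrt a$. In particular, by a union bound, $n$ standard Gaussian vectors in $\mathbb R^a$ all have norm at most $\sqrt a+\sqrt{2\log n}+2$ with probability $1-o(1)$.

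**(F2)** (Davis–Kahan; see Yu, Wang and Samworth, 2015, Theorem 2.) Let $\Sigma$ and $\hat\Sigma$ be symmetric, with $\lambda_p(\Sigma)>\lambda_{p+1}(\Sigma)$. The projections onto their top $p$ eigenvectors differ in operator norm by at most $2\sqrt p\,\|\hat\Sigma-\Sigma\|/(\lambda_p(\Sigma)-\lambda_{p+1}(\Sigma))$.

### 4.2 Regularity conditions and the rates

Let $G=n^{-1}\sum_i(\pi_i-\bar\pi)(\pi_i-\bar\pi)'$. From the conditions of Jin et al. we need only the following, for a constant $C$:
$$d=o(\sqrt n),\qquad \lambda_{K-1}(G)\ge C^{-1},\qquad\gamma\le C,\qquad \sigma\sqrt{\log n}/s\to0. \tag{4}$$
Since $\mathrm{tr}\,G\le1$, these force $p\le C$. They also give $s=O(1)$ and $\sigma\to0$. As in that paper, let $m=\min_k\#\{i:r_i=v_k\}$ and
$$\alpha_n=\frac{\sqrt d}{\sqrt n\,s^2}\Bigl(1+\sigma\sqrt{\max\{d,2\log n\}}\Bigr),\qquad c_2=\frac12\sqrt{\frac2p}\Bigl(\frac{\Gamma(p/2+1)}{2e^2}\Bigr)^{1/p}.$$
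Let $H_0$ project onto the column space of $\tilde V$, and put $Z_i=r_i+H_0\epsilon_i$. These are independent Gaussian points in the affine hull of $\mathcal S$.

**Lemma 1.** *Under (4), $\zeta:=\max_i\|\tilde X_i-Z_i\|=O_{\mathbb P}(\sigma\alpha_n)$.*

**Theorem 2.** *Assume (4). Let $\theta=\theta_n\in(0,1)$ stay bounded away from $1$ and satisfy $mn^{\theta-1}\to\infty$. Put*
$$t_n=\sqrt p\,\Bigl(\frac{\log n}{n^{1-\theta}}\Bigr)^{1/p}.$$
*Let $g=1+30\gamma^2/s^2$ if $\limsup\gamma\sigma\sqrt{2\log n}/s^2<1/450$, and $g=1+900\gamma^2/s^2$ otherwise. Run Algorithm 2 with $N=\log n$. The following hold with probability $1-o(1)$.*

*(a) If $\alpha_n\ll t_n$ and $\Delta=c_3t_n\sigma$ for a constant $0<c_3\le e^{1/p}c_2$, then $\mathrm{err}\le g\,\sigma\sqrt{2\theta\log n}$.*

*(b) If $t_n\ll\alpha_n\ll1$ and $\Delta=\sigma\alpha_n$, then $\mathrm{err}\le(1+o(1))\,g\,\sigma\sqrt{2\log n}$.*

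Lemma 1 is proved in Appendix A and Theorem 2 in Appendix C.

**Remark 3.** Taking $m\ge c_1n$ and $\theta=\delta_n$, with $p/\log n\ll\delta_n\ll1$, gives the corrected Theorem 2 of Jin et al. Taking $m\ge n^{1-c_0+\delta}$ and $\theta=c_0$ gives their corrected Theorem 3, with the radii $\Delta$ used in their proof. Their additive error terms $C\alpha_n$ and $b_n$ are not needed.

**Remark 4.** Jin et al. state the constant $30$ under their regularity conditions alone. When $s\to0$, those conditions do not imply the noise condition in Theorem 1(a). If that condition fails, we obtain the same rates only with the constant $900$.

Gaussian noise does not allow a return to $s_{K-1}(V)$.

**Example 4.** Let $h=n^{-0.1}$, $\sigma=1/n$, $\eta=n^{0.01}\sigma$ and $m=\lceil n^{0.1}\rceil$. Consider the two triangles with vertices $(-1,1)$, $(1,1)$ and $(\pm\eta,1+h)$. In each, place the first $m$ points $r_i$ on the upper boundary at abscissa $\eta$, and the next $m$ on the upper boundary at abscissa $-\eta$. Divide the rest evenly among $(-1,1)$, $(1,1)$ and $(0,1+h/2)$.

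Then $s\asymp h$ and $\alpha_n\asymp n^{-0.3}$. Both models fall under the first case of Theorem 3 of Jin et al., with $c_0=0.95$ and $\kappa\le1$, which would give $\mathrm{err}=O(\sigma\sqrt{\log n})$. But the models differ in only $2m$ means, each by at most $2h\eta$. Their Kullback–Leibler divergence is therefore at most $4mh^2\eta^2/\sigma^2\to0$. No output has $\mathrm{err}<\eta$ for both triangles. So under one of the models, any estimator has $\mathrm{err}\ge n^{0.01}\sigma$ with probability at least $1/2-o(1)$.

## 5 Discussion

The message of Jin et al. survives the corrections: a simplex whose affine hull passes near the origin need not be hard to estimate, and projecting and denoising improve the error bound. For SPA, Theorem 1 is sharp in order in two respects. Example 3 shows this for the noise threshold $s/\sqrt K$, and Barbarino and Gillis (2025, Theorem 7) show it for the factor $\gamma^2/s^2$. We have not optimized the numerical constants.

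## Appendix A. Proof of Lemma 1

Let $R=[r_1-\bar r,\dots,r_n-\bar r]$, $E=[\epsilon_1,\dots,\epsilon_n]$ and $\Sigma=VGV'+\sigma^2I_d$. The sample covariance matrix $\hat\Sigma$ satisfies
$$\hat\Sigma-\Sigma=n^{-1}(RE'+ER')+(n^{-1}EE'-\sigma^2I_d)-\bar\epsilon\bar\epsilon'.$$
We have $\mathbb E\|ER'\|_F^2\le4\gamma^2\sigma^2nd$ and $\mathbb E\|\bar\epsilon\|^2=\sigma^2d/n$. By (F1), the middle term is $O_{\mathbb P}(\sigma^2\sqrt{d/n})$. Hence $\|\hat\Sigma-\Sigma\|=O_{\mathbb P}(\sigma\sqrt{d/n})$.

Since $G\mathbf 1=0$, we have $VGV'=\tilde VG\tilde V'\succeq C^{-1}\tilde V\tilde V'$. So $H_0$ projects onto the top $p$ eigenvectors of $\Sigma$, and the eigenvalue gap is at least $s^2/C$. By (F2), $\|H-H_0\|=O_{\mathbb P}(\sigma\sqrt{d/n}/s^2)$; if $d=p$, then simply $H=H_0$. Finally,
$$\tilde X_i-Z_i=(I_d-H)\bar\epsilon+(H-H_0)(X_i-\bar r).$$
The first term is $O_{\mathbb P}(\sigma\alpha_n)$ because $s=O(1)$. So is the second, uniformly in $i$, because (F1) gives $\max_i\|X_i-\bar r\|=O_{\mathbb P}(1+\sigma\sqrt{\max\{d,2\log n\}})$. ∎

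## Appendix B. Analysis of SPA: proof of Theorem 1

Let $L=\mathbb R^K$ for SPA and $L=\{a\in\mathbb R^K:\mathbf 1'a=0\}$ for T-SPA. In both cases $\|Va\|\ge s\|a\|$ for all $a\in L$. In particular, $\sqrt2s\le D\le2\gamma$.

Part (b) follows from part (a). Indeed, if $450\gamma\beta>s^2$, then every data point is within $\beta+D\le(1+900\gamma^2/s^2)\beta$ of every vertex.

For part (a), put $\bar\gamma=9\gamma/4$. The hypotheses become
$$\sqrt K\beta\le s/20,\qquad \bar\gamma\beta\le s^2/200.$$
By (2), we can write $\hat v_j=Vw_j+\xi_j$, where $w_j$ is a weight vector and $\|\xi_j\|\le\beta$. Define
$$M_j=\max_k\|f_j(v_k)\|,\qquad W_j=[\hat v_1,\dots,\hat v_j,v_{j+1},\dots,v_K].$$
Since $A_j$ contains $0$ or $\hat v_1$, and $\beta\le\gamma/225$, we have $M_j\le2\gamma+\beta\le\bar\gamma$.

We show by induction on $j$, relabeling the vertices as they are found, that
$$1-w_j(j)\le6M_j\beta/s^2\le0.03, \tag{B.1}$$
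$$\|W_ja\|\ge0.7s\|a\|\quad\text{for all }a\in L. \tag{B.2}$$
This suffices, because (B.1) gives
$$\|\hat v_j-v_j\|\le\beta+D\,(1-w_j(j))\le(1+13.5\,\gamma D/s^2)\beta.$$
Statement (B.2) holds for $W_0=V$. Fix $j\ge1$ and assume both statements for all smaller indices.

**Step 1: The greedy rule as a linear inequality.** For $j\le k<l$, the vector $f_j(v_k)-f_j(v_l)$ equals $W_{j-1}a$ for some $a\in L$ with $a_k=1$ and $a_l=-1$. If $j\ge2$, then likewise $f_j(v_K)=W_{j-1}a$ for some $a\in L$ with $a_K=1$. Also $M_1=\gamma\ge s/\sqrt2$. So (B.2) gives
$$M_j\ge0.7s,\qquad\|f_j(v_k)-f_j(v_l)\|\ge0.7\sqrt2\,s\quad(j\le k<l). \tag{B.3}$$

Every vertex has a data point within $\beta$, so $\|f_j(\hat v_j)\|\ge M_j-\beta>0$. Let $u_j$ be the unit vector along $f_j(\hat v_j)$. Define the *height* and the *gap* of vertex $k$ by
$$\tau_{jk}=u_j'f_j(v_k),\qquad h_{jk}=M_j-\tau_{jk}\ge0.$$
Since $f_j$ is affine and 1-Lipschitz, $\sum_kw_j(k)\tau_{jk}=u_j'f_j(Vw_j)\ge M_j-2\beta$. This is the first inequality below, and the second follows by expanding the square:
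$$\sum_kw_j(k)\,h_{jk}\le2\beta,\qquad\|f_j(v_k)-M_ju_j\|^2\le2M_jh_{jk}. \tag{B.4}$$

**Step 2: Only one vertex has a small gap.** For $i<j$ we have $f_j(\hat v_i)=0$, so
$$\|f_j(v_i)\|\le\|f_j(v_i)-f_j(Vw_i)\|+\beta\le2(1-w_i(i))M_j+\beta\le M_j/4.$$
Hence $M_jh_{ji}\ge\frac34M_j^2\ge s^2/3$.

By (B.4), some $k$ has $h_{jk}\le2\beta$, and thus $M_jh_{jk}\le s^2/100$. This $k$ must be at least $j$. Relabel $v_j,\dots,v_K$ so that $k=j$, which does not affect the earlier statements. For $l>j$, the triangle inequality with (B.3) and (B.4) gives
$$\sqrt{M_jh_{jl}}\ge0.7s-\sqrt{M_jh_{jj}}\ge0.6s.$$
So $h_{jl}\ge s^2/(3M_j)$ for every $l\ne j$. Substituting this into the first inequality of (B.4) proves (B.1).

**Step 3: The matrix $W_j$ stays non-degenerate.** For SPA, the vectors $u_1,\dots,u_j$ are orthonormal and $\tau_{ik}=u_i'v_k$. For T-SPA, $|\tau_{1k}|\le\gamma$, the vectors $u_2,\dots,u_j$ are orthonormal, and $\tau_{ik}=u_i'(v_k-\hat v_1)$ for $i\ge2$. In both cases Bessel's inequality gives, for every $k$,
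$$\sum_{i\le j}\tau_{ik}^2\le\gamma^2+(2\gamma+\beta)^2\le\bar\gamma^2.$$

For $i\le j$, put $z_i=(w_i-e_i)/M_i$. Since $M_i=h_{ik}+\tau_{ik}$, we can split
$$w_i-e_i=x_i+y_i,\qquad x_i(k)=z_i(k)h_{ik},\qquad y_i(k)=z_i(k)\tau_{ik}.$$
By (B.1), $\|z_i\|_1\le12\beta/s^2$. Also $|z_i(k)|\le w_i(k)/M_i$ for all $k$, because $w_i(i)\ge1/2$. So (B.3) and (B.4) give $\|x_i\|_1\le2\beta/M_i\le3\beta/s$.

Let $a\in L$ be a unit vector. Then $\|\sum_{i\le j}a_ix_i\|\le3\sqrt K\beta/s\le0.15$. By Cauchy–Schwarz,
$$\Bigl\|\sum_{i\le j}a_iy_i\Bigr\|^2\le\sum_k\Bigl(\sum_{i\le j}a_i^2z_i(k)^2\Bigr)\Bigl(\sum_{i\le j}\tau_{ik}^2\Bigr)\le\Bigl(\frac{12\beta\bar\gamma}{s^2}\Bigr)^2\le0.06^2.$$
Thus the vector $b=a+\sum_{i\le j}a_i(w_i-e_i)$, which lies in $L$, has norm at least $0.79$. Therefore
$$\|W_ja\|=\Bigl\|Vb+\sum_{i\le j}a_i\xi_i\Bigr\|\ge0.79s-\sqrt K\beta\ge0.7s.$$
This proves (B.2) and completes the induction. ∎

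## Appendix C. Proof of Theorem 2

We bound the quantity (2) for the pseudo-points and then apply Theorem 1. Recall that $p$ is bounded. The hypotheses give $m\to\infty$, $\theta\log n\to\infty$ and $t_n\sqrt{\log n}\to0$. In both cases $\sigma t_n=O(\Delta)$ and $\Delta=o(\sigma)$, and Lemma 1 gives $\zeta=o_{\mathbb P}(\sigma)$.

**Step 1: Every vertex keeps a nearby pseudo-point.** By Markov's inequality, $\|H_0\epsilon_i\|\le2\sqrt p\,\sigma$ with probability at least $3/4$. So with probability $1-o(1)$, each $v_k$ has at least $m/2$ of the points $\tilde X_i$ within $3\sqrt p\,\sigma$.

These points lie in a $p$-dimensional affine space, so they are covered by $O((\sigma/\Delta)^p)$ cubes of diameter $\Delta$. For some constants $c,c'>0$, one cube contains at least
$$c\,m(\Delta/\sigma)^p\ge c'\,mn^{\theta-1}\log n\ge N$$
of them. Any point in that cube is kept. Its pseudo-point is within $3\sqrt p\,\sigma+\Delta=o(\sigma\sqrt{\theta\log n})$ of $v_k$.

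**Step 2: No pseudo-point is far from $\mathcal S$.** Every kept index satisfies
$$\mathrm{Dist}(X_i^*,\mathcal S)\le\mathrm{Dist}(Z_i,\mathcal S)+\zeta+\Delta.$$
In case (b), (F1) bounds the right side by $(1+o(1))\sigma\sqrt{2\log n}$ for all $i$, with probability $1-o(1)$.

In case (a), put $\rho=\sigma\sqrt{2\theta\log n}$. Let $B_i$ be the ball of radius $4\Delta/3$ about $Z_i$ in the affine hull of $\mathcal S$. Call $i$ *bad* if $B_i$ is at distance at least $\rho-3\Delta$ from $\mathcal S$ and contains at least $\ell=\lceil\log n\rceil-1$ points $Z_j$ with $j\ne i$. By Lemma 1, $\zeta\le\Delta/6$ with probability $1-o(1)$. On that event, every kept $i$ with $\mathrm{Dist}(X_i^*,\mathcal S)>\rho$ is bad.

Condition on a value of $Z_i$ for which $B_i$ is at distance at least $\rho-3\Delta$ from $\mathcal S$. Since $\rho\Delta/\sigma^2\to0$, the density of every other $Z_j$ on $B_i$ is at most $(1+o(1))(2\pi\sigma^2)^{-p/2}n^{-\theta}$. Multiplying by $n$ and by the volume of $B_i$, the expected number $\mu$ of other points in $B_i$ satisfies
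$$\mu\le(1+o(1))\frac{n^{1-\theta}(4c_3t_n/3)^p}{2^{p/2}\Gamma(p/2+1)}\le(1+o(1))\Bigl(\frac23\Bigr)^p\frac{\log n}{2e}\le(1+o(1))\frac{\log n}{3e}.$$
By independence and a union bound over sets of $\ell$ indices, $i$ is bad with conditional probability at most
$$\mu^\ell/\ell!\le(e\mu/\ell)^\ell\le n^{-\log3+o(1)}.$$
This bound is uniform in $i$ and $Z_i$. Since $\log3>1$, no index is bad with probability $1-o(1)$.

**Step 3: Conclusion.** With probability $1-o(1)$, the pseudo-points have $\beta\le\rho$ in case (a) and $\beta\le(1+o(1))\sigma\sqrt{2\log n}$ in case (b). By (4) and the boundedness of $K$, we then have $20\sqrt K\beta\le s$ for large $n$. Theorem 1(b) gives the claim with the constant $900$. Under the additional condition in the definition of $g$, Theorem 1(a) gives it with $30$. ∎
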